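\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Three Selfish Cops Can Waste Almost Everything:\\
Stationary Equilibria of Multi-Player Pursuit on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of Selfish Cops and Active Robber (SCAR), $k$ independent cops
chase a robber on a graph and share a discounted unit reward. We assume that
all shares are positive, that the capturing cop gets the largest, and that
cooperating cops would win from the initial position. We ask how much of the
reward survives in equilibrium as the discount factor tends to $1$. Every
subgame perfect equilibrium captures the robber almost surely, and some such
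equilibrium, possibly history-dependent, loses nothing in the limit. For
\emph{stationary} (randomized Markov perfect) equilibria, the answer changes
between two and three cops. Each of two cops keeps at least the share of a
non-capturing cop, and this is sharp. With three or more cops, however small
the bonus for capture, any feasible payoff vector, \emph{including zero}, is
approximated by \emph{all} stationary equilibria of a suitable graph and
initial position. For fixed $k\ge3$ and fixed shares, in the worst case over
$n$-vertex graphs the best stationary equilibrium retains
$\exp(-n^{\Theta(1)})$ of the reward. Our examples have cop number greater than
$k$. If the graph and its size may depend on the discount factor, the same
payoffs occur with cop number at most $k$.
\end{abstract}

\section{Introduction}

This paper studies the cost of selfishness in \emph{Selfish Cops and Active
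Robber} (SCAR), the multi-player version of Cops and Robbers \cite{NW}
introduced by Konstantinidis and Kehagias \cite{KK}. There are $N=k+1$ players:
$k$ cops and one robber. If the robber is caught at time $T_C$, he pays
$\gamma^{T_C}$. The capturing cop takes the fraction $1-\varepsilon$ of this
sum and the other cops divide the rest.

Konstantinidis and Kehagias show that SCAR can have Nash equilibria in which
the robber is never caught, although cooperating cops would catch him. They
compare this with the Tragedy of the Commons, and they ask what happens under
refinements such as subgame perfection. In their example the cops merely
coordinate badly, since a capturing equilibrium is available too. We show that
selfishness can spoil \emph{every} stationary equilibrium. These are the
equilibria supplied by Fink's theorem \cite{Fink}, on which \cite{KK} builds:
the players may randomize, they look only at the current position, and they are
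in equilibrium from every position.

We measure an equilibrium by the cops' total payoff $\mathbb{E}\gamma^{T_C}$.
This is also the probability of capture if the chase is called off with
probability $1-\gamma$ before each turn. Call an initial position
\emph{winning} if cooperating cops can force capture from it. Cooperation then
yields a total tending to $1$ as $\gamma\to1$. Fix $k\ge2$ and
$0<\varepsilon<1-1/k$, so that all shares are positive and the capturing cop's
is the largest. For winning initial positions we prove the following.

\begin{enumerate}
\item Every subgame perfect equilibrium captures almost surely, and some
subgame perfect equilibrium captures within a time independent of $\gamma$
(Theorem \ref{thm:spe}).

\item With \emph{two} cops, every stationary equilibrium gives each cop at
least $\varepsilon-o(1)$ as $\gamma\to1$. For a certain graph and initial
position, all of them give each cop $\varepsilon+o(1)$ (Theorem \ref{thm:two}).

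\item With \emph{three or more} cops, feasibility is the only constraint. For
every feasible payoff vector $w$ and every $\delta>0$ there are a graph and an
initial position such that, for all $\gamma$ close to $1$, every stationary
equilibrium pays within $\delta$ of $w$ (Theorem \ref{thm:main}).

\item For $k\ge3$ and large $n$, there is an example with at most $n$ vertices
in which every stationary equilibrium has total at most $\exp(-n^{1/10})$ for
$\gamma$ close to $1$. On any $n$-vertex graph the limiting total is at least
$\exp(-O(n^{N/2}))$ (Theorems \ref{thm:lower} and \ref{thm:rate}).
\end{enumerate}

The last two items are the main results. They say that the price of stability
of stationary equilibria is unbounded for three cops, even if the capturing cop
earns only slightly more than his colleagues. The graphs in items 2--4 do not
depend on $\gamma$, but they have other positions from which the robber
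escapes. Corollary \ref{cor:cop} gives examples of cop number at most $k$,
which do depend on $\gamma$.

The reward is lost in wars of attrition, in which each of two cops waits for
the other to act. The classical war of attrition \cite{MS,HWW} has a wasteful
mixed equilibrium, but also equilibria in which one side concedes at once. We
use the robber to eliminate the latter, and then we nest many small wars. Each
war moves the vector of the cops' shares by a small step $h$, in either
direction along a line, and wastes a fraction of order $h$ of the reward. With
two cops the shares lie in an interval, and some branch reaches its end after
about $1/h$ wars. With three cops they lie in a triangle. Steps tangent to
concentric circles then keep \emph{every} branch inside for about $1/h^2$ wars,
so the accumulated waste is unbounded. This use of orthogonal steps comes from
Spencer's balancing games \cite{Spencer}; see also \cite{KS}.

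Other work on SCAR and its relatives treats a passive robber \cite{SCPR},
chains of pursuers \cite{GCR} and the positionality of threat strategies
\cite{KK2}. We know of no earlier bounds of the above kind. For general
stochastic games, Sorin \cite{Sorin} gave an example with simultaneous moves
whose discounted equilibria remain inefficient as $\gamma\to1$, and Renault and
Ziliotto \cite{RZ} study the convergence of equilibrium payoff sets. Two-state
games of perfect information that require randomization appear in
\cite{SV,ZGL}, and our Lemma \ref{lem:standoff} is of that type. Gadgets with
controlled stationary equilibria are used for complexity results in \cite{HN}.
Forcing the cops' moves by making them guard escape routes is a known device in
the two-player game \cite{Kinnersley,BEUW}.

Section \ref{sec:pre} fixes notation and treats subgame perfect equilibria.
Section \ref{sec:arena} introduces an auxiliary game on directed graphs and
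embeds it in SCAR. Section \ref{sec:three} deals with two cops and Section
\ref{sec:N} with three or more. Section \ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{States and Rules}

The game is played on a finite, simple, connected, undirected graph $G$ with
$n$ vertices. The cops $C_1,\dots,C_k$ and the robber $R$ move one at a time,
in this cyclic order. In his turn a player stays in place or crosses one edge.
A \emph{state} specifies the vertices of all players and the player to move, so
there are $S=Nn^N$ states. The game ends at the first \emph{capture state}, one
in which a cop is on the robber's vertex. Initial states are always non-capture
states. We say that a vertex, or a cop on it, \emph{dominates} that vertex and
its neighbors.

Let $T(s)$ be the number of turns that cooperating cops need from state $s$
against the best evasion. The state is \emph{winning} if $T(s)<\infty$. The cop
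number satisfies $c(G)\le k$ if and only if all states are winning.

\subsection{Payoffs}

Let $\gamma\in(0,1)$, $a=1-\varepsilon$ and $b=\varepsilon/(k-1)$. Throughout
the paper we assume
\[
k\ge2,\qquad 0<\varepsilon<1-1/k,
\]
so that $0<b<a$. This includes the range $0\le\varepsilon\le1/k$ of \cite{KK},
except for $\varepsilon=0$ and, when $k=2$, $\varepsilon=1/2$. Implicit
constants may depend on $k$ and $\varepsilon$.

Let $e^i\in\mathbb{R}^k$ have $a$ in coordinate $i$ and $b$ elsewhere. If $C_i$
alone captures at time $T_C$, the cops receive the vector $\gamma^{T_C}e^i$. In
a simultaneous capture the sum $\gamma^{T_C}$ is divided differently; the rule
will not matter. Without capture everybody receives $0$.

For $u\in\mathbb{R}^k$ we write $|u|=\sum_iu_i$ for its \emph{total} and
$\|u\|$ for its Euclidean norm. If $u$ is the cops' expected payoff vector, the
robber's expected payoff is $-|u|$. Put
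\[
F=\operatorname{conv}\{e^1,\dots,e^k\},\qquad
P=\operatorname{conv}\{0,e^1,\dots,e^k\}.
\]
We call the vectors of $P$ \emph{feasible}. They satisfy
$b|u|\le u_i\le a|u|$.

\subsection{Equilibria}

Strategies may randomize and may depend on the history. A \emph{subgame perfect
equilibrium} (SPE) is a profile that is a Nash equilibrium after every history.
In an SPE, every move made with positive probability is optimal for the mover.
A \emph{stationary equilibrium} is an SPE in which the distribution of each
move depends only on the current state. Every discounted stochastic game with
finitely many players, states and actions has one \cite{Fink}. Given a
stationary equilibrium, $u(s)$ denotes the cops' payoff vector from state $s$.

\begin{lemma}\label{lem:basic}
Fix an SPE and a history ending at a non-capture state $s$. Let $u$ be the
cops' continuation payoff, discounted from that moment.
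\begin{enumerate}
\item The robber does not move onto a cop, and $u\in P$.
\item A cop who has the move and is adjacent to the robber captures him.
\item If $T(s)=\infty$ then $u=0$. Otherwise $|u|\ge(\gamma b/a)^{T(s)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Moving onto a cop costs the robber $\gamma$, while staying costs at most
$\gamma^2$. Hence every capture is made by a single moving cop, and $u\in P$. A
cop who can capture gets $\gamma a$ by doing so and at most $\gamma^2a$
otherwise. If $T(s)=\infty$, the robber can secure $0$.

For the last bound use induction on $t=T(s)$, noting that capture states have
total $1$. If $R$ moves, all successors have $T\le t-1$, so
$|u|\ge\gamma(\gamma b/a)^{t-1}$. If $C_i$ moves, some successor has $T=t-1$,
so $a|u|\ge u_i\ge\gamma b(\gamma b/a)^{t-1}$.
\end{proof}

\begin{theorem}\label{thm:spe}
Let $s_0$ be winning. For every $\gamma$, every SPE captures the robber from
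$s_0$ almost surely, and some deterministic SPE captures him within $S$ turns.
\end{theorem}

\begin{proof}
The robber cannot leave the winning states. By Lemma \ref{lem:basic}, no cop
does so in an SPE. Hence the continuation total always exceeds a constant
$c>0$. If $\gamma^L<c/2$, capture within the next $L$ turns always has
conditional probability at least $c/2$. This proves the first claim.

Let $E(s)$ be the set of payoff vectors of deterministic SPE from $s$. A game
of perfect information with finite action sets and bounded discounted rewards
has a deterministic SPE \cite{FL}, so $E(s)\ne\emptyset$. The set is compact,
since payoffs are continuous on the compact space of deterministic profiles.

For a non-capture state $s$, let $\varphi(s)$ be a successor $s'$ that
maximizes the mover's worst payoff in $E(s')$. Then
$\gamma E(\varphi(s))\subseteq E(s)$. Indeed, prescribe the move to
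$\varphi(s)$ followed by any deterministic SPE, and answer every other move by
the deterministic SPE that is worst for the mover. If the $\varphi$-orbit of
$s_0$ never reached a capture state, $E(s_0)$ would contain vectors of
arbitrarily small total, contrary to Lemma \ref{lem:basic}. So it reaches one
after $\ell\le S$ steps, and $E(s_0)$ contains a vector of total $\gamma^\ell$.
\end{proof}

\section{An Auxiliary Game on Directed Graphs}\label{sec:arena}

\subsection{Arenas}

An \emph{arena} is a finite digraph without loops, with out-degrees at most two
and a distinguished \emph{root}. Each sink is labeled by a cop, and every other
node is owned by a player. The arena is \emph{winning} if from every node the
cops together can force the play into a sink. Put
\[
\beta=\gamma^{2N}.
\]
An \emph{equilibrium} of the arena consists of probability distributions
$\sigma(v,\cdot)$ on the successors of the non-sink nodes, together with the
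vectors $u(v)$ determined by
\[
u(v)=\gamma^ie^i\ \text{ at a sink labeled }C_i,\qquad
u(v)=\beta\sum_w\sigma(v,w)u(w)\ \text{ elsewhere}.
\]
We require that a node of $C_i$ uses only successors maximizing $u_i$, and that
a node of $R$ uses only successors minimizing $|u|$. Equilibria exist by
\cite{Fink}. The \emph{payoff} of an equilibrium is the vector at the root.

\begin{definition}
An arena \emph{realizes} $x\in P$ if it is winning and, for every $\delta>0$
and all $\gamma$ close enough to $1$, every equilibrium has payoff within
$\delta$ of $x$.
\end{definition}

\subsection{From Arenas to Undirected Graphs}

\begin{lemma}\label{lem:sim}
Let $\mathcal{A}$ be a winning arena with $m$ nodes.
\begin{enumerate}
\item There are a graph $G$ with $O(m)$ vertices and a winning state $s_0$ with
the following property. For every $\gamma$ and every stationary equilibrium of
SCAR on $G$, the vector $\gamma^{-N}u(s_0)$ is an equilibrium payoff of
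$\mathcal{A}$.
\item For each single value of $\gamma$, the same property holds for some graph
$G'$ with $c(G')\le k$. The size of $G'$ depends on $\gamma$, but $T(s_0)$ is
bounded independently of $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
In front of every node $v$ insert a robber node $v^\circ$, which receives all
arcs that entered $v$ and has $v$ as its only successor. Fix a connected graph
$H$ of girth at least five and minimum degree at least $k+1$, such as the
incidence graph of a large projective plane. From the enlarged arena build $G$
as follows.
\begin{enumerate}
\item Every node $v$ gives a vertex $[v]$, and every arc $vw$ gives an edge
$[v][w]$.
\item For every non-sink $v$ and cop $C_l$ there is a set $D_{l,v}$ of vertices
called \emph{posts}. If $C_l$ owns $v$, there is one post for each successor
$w$ of $v$, and it \emph{permits} only $w$. Otherwise there is one post, which
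permits all successors of $v$. A post is adjacent to $[w]$ for every node $w$
that it does not permit, including $w=v$. All posts of $C_l$ form a clique.
\item For every non-sink $v$ and cop $C_l$ there is a separate copy of $H$. One
of its vertices, the \emph{gate} $z_{l,v}$, is joined to $[v]$ and to
$D_{l,v}$.
\item For every sink $v$, labeled $C_i$ say, there are vertices $\pi_v$ and
$\kappa_v$. The neighbors of $\pi_v$ are $[v]$ and $\kappa_v$. The other
neighbors of $\kappa_v$ are $[v]$, $[v^\circ]$, all posts of $C_i$, and all
posts that do not permit $v$.
\end{enumerate}
The graph is connected and has $O(m)$ vertices. In an \emph{arrival state at
$v$}, the robber is on $[v]$, each cop is on one of his own posts that permits
$v$, and $C_1$ has the move. No cop is then adjacent to the robber.

\emph{Step 1: a robber who has the move inside a copy of $H$ escapes forever.}
This is the argument of Aigner and Fromme \cite{AF}. By the girth condition, a
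cop inside the copy dominates at most one of the robber's neighbors in it. A
cop outside dominates at most the gate. So one neighbor is always undominated.

\emph{Step 2: the cops must go to their posts.} Consider an arrival state at a
non-sink $v$. In one move a cop can reach only his own posts, vertices
$[w]\ne[v]$, vertices $\kappa_w$, and a gate of a predecessor of $v$. Hence,
after the cops' moves, $z_{l,v}$ is dominated if and only if $C_l$ has moved to
$D_{l,v}$. If he has not, the robber steps onto $z_{l,v}$ and escapes by Step
1.

\emph{Step 3: the robber's options.} Suppose that every $C_l$ has moved to
$D_{l,v}$. The cops then dominate all posts, all $\kappa_w$ and all gates
$z_{l,v}$. The undominated moves of the robber are exactly those to vertices
$[w]$ with $w$ permitted by all occupied posts. Each leads to an arrival state
at $w$. Thus the owner of $v$ selects the successor.

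\emph{Step 4: sinks.} Consider the arrival state at a sink $v$ labeled $C_i$.
The only move by which a cop can come to dominate $\pi_v$ in this round is the
move of $C_i$ to $\kappa_v$. That vertex dominates $[v]$ and all its neighbors.
If $C_i$ goes there, then in equilibrium the robber is caught by turn $N+i$, by
Lemma \ref{lem:basic}. He can survive until that turn by moving to $\pi_v$, so
the payoff is $\gamma^{N+i}e^i$. If $C_i$ goes elsewhere, the robber can
survive beyond turn $N+k$ on $\pi_v$, and $C_i$ gets less than $\gamma^{N+i}a$.
So the equilibrium payoff of this state is $\gamma^{N+i}e^i$.

\emph{Step 5: equilibrium play follows the arena.} Since $\mathcal{A}$ is
winning, Steps 3 and 4 show that every arrival state is winning. At a non-sink
$v$, the state remains winning as long as each $C_l$ moves to $D_{l,v}$. By
Lemma \ref{lem:basic} such a move gives $C_l$ a positive payoff, and by Step 2
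every other move gives him $0$. So the cops go to their posts. The robber then
chooses an undominated vertex, since this is the only way to survive the next
$k$ turns.

For each original node $v$ there is exactly one arrival state $s_v$, because
its only predecessor is $v^\circ$. If $v$ is not a sink, play from $s_v$
reaches a uniquely determined state at which the owner of $v$ selects a
successor $w$ in $\mathcal{A}$. It reaches $s_w$ exactly $2N$ turns after
$s_v$. Hence these selections and the vectors $\gamma^{-N}u(s_v)$ form an
equilibrium of $\mathcal{A}$. Taking $s_0$ to be the arrival state at the root
proves part 1.

For part 2, replace each copy of $H$ by a path of length $L$ that starts at the
gate. A cop who deviates in Step 2 now gets at most $\gamma^L$. The winning
states in Step 5 have $T$ bounded independently of $L$, so Lemma
\ref{lem:basic} bounds their payoffs away from $0$ uniformly in $L$. For large
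$L$ the argument is therefore unchanged.

It remains to see that $c(G')\le k$. Put each cop on one of his posts, so that
all posts and all $\kappa_v$ are dominated. If the robber is on $[v]$ for a
non-sink $v$, the cops move to the sets $D_{l,v}$ and win as above. If he is on
$[v]$ or $\pi_v$ for a sink labeled $C_i$, then $C_i$ wins by moving to
$\kappa_v$. If he is on the path starting at $z_{l,v}$, then $C_l$ moves to
$D_{l,v}$, where he dominates the gate and all its neighbors outside the path,
and chases him down the path.
\end{proof}

\subsection{Two Ways of Combining Arenas}

Let $\mathcal{X}$ and $\mathcal{Y}$ be winning arenas, which may share
subarenas. We add new nodes with arcs to their roots and no arcs back. An
equilibrium of the new arena restricts to equilibria of $\mathcal{X}$ and
$\mathcal{Y}$, whose payoffs we denote by $X$ and $Y$. The vector at each new
node is a combination of $X$ and $Y$ with coefficients in $[0,1]$. Both
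constructions below have root $v$ and give winning arenas.

The \emph{standoff} of $C_i$ has two new nodes, with the following owners and
successors:
\[
v\ (C_i)\to\mathcal{X}\text{ or }r,\qquad r\ (R)\to\mathcal{Y}\text{ or }v.
\]

\begin{lemma}\label{lem:standoff}
Consider an equilibrium of the standoff with $X,Y\ne0$. Put $\xi=Y_i/X_i$ and
$\zeta=|X|/|Y|$. If $\beta\xi>1$ and $\beta\zeta>1$, then its payoff $Z$
satisfies $Z_i=\beta X_i$ and $|Z|=|Y|$, and
\begin{equation}\label{eq:pq}
Z=pX+qY,\qquad p=\frac{\xi-\beta}{\xi\zeta-1},\quad
q=\frac{\beta\zeta-1}{\xi\zeta-1}.
\end{equation}
\end{lemma}

\begin{proof}
We have $Z_i\ge\beta X_i>0$. If $C_i$ never entered $\mathcal{X}$, then
$|Z|=\beta|u(r)|\le\beta^2|Z|$, which is impossible. So entering is optimal,
that is, $Z_i=\beta X_i$ and $u_i(r)\le X_i$.

If $R$ always entered $\mathcal{Y}$, then $u_i(r)=\beta Y_i>X_i$, a
contradiction. If he never did, $Z$ would be a multiple of $X$ and hence equal
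to $\beta X$. Then $|Z|>|Y|$, and he would prefer $\mathcal{Y}$. So he uses
both moves, and $|Z|=|Y|$. The two equations $p+q\xi=\beta$ and $p\zeta+q=1$
give \eqref{eq:pq}.
\end{proof}

The \emph{war} of $C_i$ and $C_j$ has six new nodes:
\begin{align*}
v\ (C_i)&\to\mathcal{X}\text{ or }r, & r\ (R)&\to v\text{ or }g, & g\ (R)&\to v',\\
v'\ (C_j)&\to\mathcal{Y}\text{ or }r', & r'\ (R)&\to v'\text{ or }g', & g'\ (R)&\to v.
\end{align*}
The robber can keep returning to a cop who never concedes. This is what removes
the efficient equilibria of the usual war of attrition.

\begin{lemma}\label{lem:war}
Suppose that $\mathcal{X}$ and $\mathcal{Y}$ realize nonzero vectors $A$ and
$B$ with
\begin{equation}\label{eq:war}
A_i<B_i,\qquad A_j>B_j,\qquad
\frac{A_i}{|A|}<\frac{B_i}{|B|},\qquad \frac{A_j}{|A|}>\frac{B_j}{|B|}.
\end{equation}
Then the war realizes the unique $W\in\operatorname{span}(A,B)$ with $W_i=A_i$
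and $W_j=B_j$.
\end{lemma}

\begin{proof}
Since $B_iA_j-A_iB_j>0$, the coordinates $i$ and $j$ parametrize the span. On
the span write $|x|=\alpha x_i+\alpha'x_j$. Evaluating at $A/|A|$ and $B/|B|$
and subtracting shows that $\alpha$ and $\alpha'$ have the same sign. So both
are positive.

Take any sequence of equilibria with $\gamma\to1$ along which $u(v)\to U$ and
$u(v')\to U'$. Both limits lie in the span, and it suffices to prove
$U=U'=W$. By symmetry, after passing to a subsequence, we may assume
$|u(v)|\le|u(v')|$ throughout.

As in Lemma \ref{lem:standoff}, $C_i$ enters $\mathcal{X}$ and $C_j$ enters
$\mathcal{Y}$ with positive probability. Therefore
\[
u_i(v)=\beta X_i,\qquad u_j(v')=\beta Y_j,\qquad u_j(r')\le Y_j .
\]
In particular $U_i=A_i$ and $U'_j=B_j$. Since
$|u(g')|=\beta|u(v)|<|u(v')|$, the robber always moves from $r'$ to $g'$. So
$u(r')=\beta^2u(v)$. It follows that $U_j\le B_j$ and that $U'$ lies on the
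segment from $U$ to $B$.

If the robber always moves from $r$ to $v$, then $u(v)=\beta X$. This can
happen only finitely often along the sequence, since $U_j\le B_j<A_j$. So
eventually he uses $g$, and $\beta|u(v')|\le|u(v)|$. Hence $|U'|=|U|$. But
\[
|U|=\alpha A_i+\alpha'U_j<\alpha B_i+\alpha'B_j=|B|,
\]
so the only point of the segment with total $|U|$ is $U$. Thus $U'=U$, and this
vector has coordinates $A_i$ and $B_j$.
\end{proof}

\section{Three-Player SCAR}\label{sec:three}

With two patient cops, neither can do worse in the limit than by seeing his
rival capture at once.

\begin{theorem}\label{thm:two}
Let $k=2$ and $0<\varepsilon<1/2$.
\begin{enumerate}
\item For every graph, every winning state $s_0$, every $\gamma$ and every
stationary equilibrium, $u_1(s_0),u_2(s_0)\ge\varepsilon\gamma^S$.
\item There are a graph and a winning state $s_0$ for which
$u(s_0)\to(\varepsilon,\varepsilon)$ as $\gamma\to1$, uniformly over all
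stationary equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
At a non-capture state $s$, the vector $u(s)$ is an average of the vectors
$\gamma u(s')$ over the successors that are used. The mover is indifferent
among these. So they lie on a line through $u(s)$ with direction $(0,1)$,
$(-1,0)$ or $(-1,1)$, according as $C_1$, $C_2$ or $R$ moves. In each case some
used successor satisfies
\[
\gamma u_1(s')\le u_1(s),\qquad \gamma u_2(s')\ge u_2(s).
\]
Follow such successors from $s_0$. Since $u_2(s_0)>0$, the value of $u_2$
strictly increases, so no state repeats. Within $S$ steps we reach a capture by
a single cop, where $u_1\ge\varepsilon$. Hence
$u_1(s_0)\ge\varepsilon\gamma^S$. The argument for $u_2$ is the same.

For part 2, apply Lemma \ref{lem:war} to two sinks, with $A=e^2$, $B=e^1$,
$i=1$ and $j=2$. Then apply Lemma \ref{lem:sim}.
\end{proof}

\begin{remark}
Theorem 4.1 of \cite{KK} asserts the existence of a \emph{deterministic}
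positional profile that is an equilibrium from every state. This is
incompatible with part 2. Such a profile would capture from $s_0$ without
repeating a state, and so would have total at least $\gamma^S$. The proof in
\cite{KK} replaces a mixed move by a pure optimal one, which preserves the
mover's payoff but may change the payoffs of the others. We use only Fink's
theorem, which allows randomization.
\end{remark}

\section{$N$-Player SCAR}\label{sec:N}

In this section $k\ge3$.

\subsection{A Lower Bound}

\begin{theorem}\label{thm:lower}
For every graph, every winning state $s_0$, every $\gamma$ and every stationary
equilibrium,
\[
|u(s_0)|\ge\gamma^S\exp\bigl(-\sqrt S/b\bigr).
\]
\end{theorem}

\begin{proof}
Equilibrium play stays among winning states, where the vector of shares
$x(s)=u(s)/|u(s)|\in F$ is defined. At a non-capture state, $x(s)$ is a convex
combination of the $x(s')$ over the used successors. Choose one for which
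$\Delta=x(s')-x(s)$ has nonnegative inner product with $x(s)$. Then
\begin{equation}\label{eq:pyth}
\|x(s')\|^2\ge\|x(s)\|^2+\|\Delta\|^2 .
\end{equation}
If $R$ moves, $|u(s)|=\gamma|u(s')|$. If $C_i$ moves,
$|u(s)|x_i(s)=\gamma|u(s')|x_i(s')$, and $x_i(s)/x_i(s')\le1+\|\Delta\|/b$. In
both cases
\begin{equation}\label{eq:loss}
|u(s)|\ge\gamma|u(s')|\exp(-\|\Delta\|/b),
\end{equation}
with equality when $\Delta=0$.

Follow such successors from $s_0$. On a cycle, \eqref{eq:pyth} would force
every $\Delta$ to vanish, and then $|u|$ would strictly increase around the
cycle. So we reach a capture state within $S$ steps. By \eqref{eq:pyth},
$\sum\|\Delta\|^2\le1$, whence $\sum\|\Delta\|\le\sqrt S$. Now multiply the
inequalities \eqref{eq:loss}.
\end{proof}

\subsection{Forced Lotteries}

We first approximate the efficient vectors, those of $F$. Arenas have no chance
nodes, so the players must be forced to randomize with the right probabilities.

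Call an arena \emph{exact} if it realizes a vector $\bar A\in F$ and, for
$\gamma$ near $1$, all its equilibria have the same payoff $A$, which is a
rational function of $\gamma$. We identify such an arena with $A$. A sink is
exact. Putting a directed path of $c$ nodes before the root, a \emph{delay},
turns $A$ into $\beta^cA$.

For a rational function $f$ of $\gamma$ with a positive finite limit $\bar f$
at $1$, define $\omega(f)$ by
\[
f=\bar f\,\bigl(1-\omega(f)(1-\beta)+O((1-\beta)^2)\bigr).
\]
Thus $\omega$ turns products into sums, $\omega(\beta)=1$ and
$\omega(\gamma)=1/(2N)$. Also $\omega(|A|)\ge0$, since $|A|\le1$. To keep track
of sizes, call $A$ \emph{$K$-bounded for $C_i$} if
\[
-K\le\omega(A_i)\le K,\qquad \omega(|A|)-\omega(A_i)\le K .
\]

\begin{lemma}\label{lem:coin}
Let $A$ and $B$ be exact and $K$-bounded for $C_i$, with
$\bar A_i=\bar B_i<a$. Let $\nu\ge1$ be an integer, and let $\mu\ge3$ be
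congruent to $\omega(A_i)-\omega(B_i)$ modulo $1$. By adding $O(K+\mu+\nu)$
nodes we obtain an exact arena $Z$ with
\[
\bar Z=\frac{\mu\bar A+\nu\bar B}{\mu+\nu}.
\]
It is $(K+\mu+\nu)$-bounded for $C_i$, and $Z_i/A_i$ is an integer power of
$\beta$.
\end{lemma}

\begin{proof}
For integers $c\ge1$ and $d\ge c+\omega(|A|)$, let $A[c,d]$ be the standoff of
$C_i$ with $X=\beta^{c-1}A$ and the delayed sink $Y=\beta^d\gamma^ie^i$. Here
$\xi\to a/\bar A_i>1$, $\zeta\to1$ and $\omega(\beta\zeta)<0$. So Lemma
\ref{lem:standoff} applies near $\gamma=1$, with $p\to1$ and $q\to0$. Hence
$A[c,d]$ is exact and has limit $\bar A$, $i$-th coordinate $\beta^cA_i$ and
total $\beta^d\gamma^i$. This lets us tune the payoffs of $C_i$ and $R$
separately.

Choose integers $c,c'\ge1$, one of them equal to $1$, such that
\[
c+\omega(A_i)=c'+\omega(B_i)+\mu-1 .
\]
Choose the least integers $d\ge c+\omega(|A|)$ and $d'\ge c'+\omega(|B|)$ with
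$d'=d+\nu+1$. Let $Z$ be the standoff of $C_i$ with $X=A[c,d]$ and
$Y=B[c',d']$. Now
\[
\xi=1+(\mu-1)(1-\beta)+O((1-\beta)^2),\qquad \zeta=\beta^{-\nu-1}.
\]
Lemma \ref{lem:standoff} applies near $\gamma=1$, and \eqref{eq:pq} gives
$p\to\mu/(\mu+\nu)$ and $q\to\nu/(\mu+\nu)$.

All delays are $O(K+\mu+\nu)$. We have $Z_i=\beta^{c+1}A_i$ and
$|Z|=\beta^{d'}\gamma^i$. So $\omega(Z_i)$ equals $\omega(A_i)+2$ or
$\omega(B_i)+\mu+1$. Finally, $d'\le c+\omega(A_i)+K+\nu+2$, which gives
$\omega(|Z|)-\omega(Z_i)\le K+\nu+2$.
\end{proof}

\begin{lemma}\label{lem:top}
Fix a compact subset of the relative interior of $F$. For every $x$ in it and
every integer $L\ge1$, some arena with $O(L^3)$ nodes realizes a vector within
$2^{-L}$ of $x$. The implicit constant may depend on the subset.
\end{lemma}

\begin{proof}
Write $x$ as a convex combination of the points $\theta e^1+(1-\theta)e^j$,
$j=2,\dots,k$. Here $\theta$ is bounded away from $0$ and $1$.

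\emph{Stage 1.} For each $j\ge2$ choose $i\notin\{1,j\}$. Apply Lemma
\ref{lem:coin} to the sinks $A=\gamma^je^j$ and $B=\gamma e^1$, with
\[
\mu=(j-1)\Bigl(m+\frac1{2N}\Bigr),\qquad \nu=(j-1)m',
\]
for integers $m\ge3$ and $m'\ge1$. The resulting weight $\nu/(\mu+\nu)$ of
$e^1$ does not depend on $j$. Two fixed choices of $(m,m')$ give weights on
either side of $\theta$.

Both arenas have $i$-th coordinate $b\gamma^j$ times an integer power of
$\beta$. So Lemma \ref{lem:coin} with $\mu=\nu=3$ realizes the midpoint of
their limits, by an arena of the same form. After $O(L)$ bisections, reusing
the arenas already built, we have exact arenas with limits
$\theta'e^1+(1-\theta')e^j$. The number $\theta'<1$ is the same for all $j$ and
is within $2^{-L-2}$ of $\theta$. All these arenas are $O(L)$-bounded for the
cop $C_i$ used to build them, so this stage needs $O(L^2)$ nodes.

We claim that they are $O(L^2)$-bounded for $C_1$. In every standoff of this
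stage, $\xi$ and $\zeta$ are constant multiples of powers of $\beta$ with
exponents $O(L)$. In those of the form $A[c,d]$, the denominator in
\eqref{eq:pq} tends to $a/b-1>0$, so $p$ and $q$ have derivatives $O(L)$ at
$\beta=1$. In the others, $\xi=\beta^{1-\mu}$ and $\zeta=\beta^{-\nu-1}$, so
$p$ and $q$ come from a fixed finite list of functions analytic at $\beta=1$.
In both cases the limits of $p$ and $q$ are nonnegative with sum $1$. Hence
each standoff or delay increases the largest norm of the derivative of a payoff
at $\beta=1$ by $O(L)$. There are $O(L)$ such operations, and the claim
follows.

\emph{Stage 2.} The $k-1$ limits from Stage 1 have the same first coordinate,
which is less than $a$. So do all their convex combinations. Given exact arenas
for two such points, Lemma \ref{lem:coin} with $i=1$, $\nu=3$ and the
admissible $\mu\in[3,4)$ realizes a point in the middle third of the segment
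between them. Repeated subdivision approximates any point of that segment within
$2^{-L}/(2k)$ in $O(L)$ steps. With $k-2$ such searches we come within $2^{-L}$
of $x$. All arenas remain $O(L^2)$-bounded for $C_1$, so this stage needs
$O(L^3)$ nodes.
\end{proof}

\subsection{Nested Wars}

We now descend from $F$ towards the origin while keeping the shares in a small
disc. A binary tree of wars with tangential steps would do this, but it would
have exponential size. To keep the size polynomial, we place wars only at a few
points of each level and reach the other points by standoffs.

\begin{lemma}\label{lem:descent}
Let $x^0$ be in the relative interior of $F$, and let $\Lambda>0$ and
$0<\eta<1$. Some arena realizes a vector within $\eta\exp(-\Lambda)$ of
$\exp(-\Lambda)x^0$. For fixed $x^0$ and $\eta$, it can be chosen with
$O(\Lambda^9\log^3\Lambda)$ nodes as $\Lambda\to\infty$.
\end{lemma}

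\begin{proof}
Since $k\ge3$, the relative interior of $F$ contains a closed two-dimensional
disc with center $x^0$ and some radius $\rho$. We work in its plane. Put
\[
M=\lceil(4k\Lambda/\rho)^2\rceil,\qquad \lambda=\exp(-\Lambda/M),\qquad
J=\lceil5\sqrt M\rceil .
\]
A point $x$ \emph{at level $m$} stands for the vector $\lambda^mx$. Our target
is $x^0$ at level $M$.

\emph{Step 1: two operations.} Let $x$ be in the disc and let $d$ be a unit
vector parallel to the plane. The coordinates of $d$ sum to zero, so its
largest coordinate $d_i$ is at least $1/(2k)$. Define
\[
x^d=x-(1-\lambda)\frac{x_i}{d_i}\,d .
\]
Then $x^d_i=\lambda x_i$. Since $1-\lambda\le\Lambda/M$,
\begin{equation}\label{eq:step}
\|x^d-x\|^2\le\frac{4k^2\Lambda^2}{M^2}\le\frac{\rho^2}{4M}.
\end{equation}
Let $j$ be the index used to define $x^{-d}$. There are two ways to obtain $x$
at level $m$.
\begin{itemize}
\item[(W)] Take the war of $C_i$ and $C_j$ with $A=\lambda^{m-1}x^d$ and
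$B=\lambda^{m-1}x^{-d}$. The totals are equal, and $x^d_i<x_i<x^{-d}_i$ and
$x^d_j>x_j>x^{-d}_j$. So \eqref{eq:war} holds. The vector $\lambda^mx$ lies in
the span and has coordinates $A_i$ and $B_j$, so it is the output.
\item[(S)] Suppose $y\ne x$ and $d=(y-x)/\|y-x\|$. Take the standoff of $C_i$
with limits $X=\lambda^{m-1}x^d$ and $Y=\lambda^my$. In the limit,
$\xi=y_i/x_i>1$ and $\zeta=1/\lambda>1$. The output is the vector of the span
with $i$-th coordinate $X_i$ and total $|Y|$, which is $\lambda^mx$.
\end{itemize}

\emph{Step 2: the levels.} For $0\le m\le M$ let $\Omega_m$ be the closed disc
with center $x^0$ and radius $\rho_m=\rho(1-m/(2M))$. For $m\ge1$, the
\emph{hubs} of level $m$ are $J$ equally spaced points on the concentric circle
of radius $\rho'_m=\rho_m+\rho/(4M)$. Their convex hull contains $\Omega_m$,
because
\[
\rho'_m\bigl(1-\cos(\pi/J)\bigr)\le\frac{\rho\pi^2}{2J^2}<\frac{\rho}{4M}.
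\]
Also $\rho_{m-1}-\rho'_m=\rho/(4M)$ and $\rho_{m-1}+\rho'_m\ge\rho$, so
\begin{equation}\label{eq:room}
(\rho'_m)^2+\frac{\rho^2}{4M}\le\rho_{m-1}^2 .
\end{equation}

We obtain a hub $y$ of level $m$ by (W), with $d$ orthogonal to $y-x^0$. By
\eqref{eq:step}, \eqref{eq:room} and the Pythagorean theorem, both inputs
$y^{d}$ and $y^{-d}$ lie in $\Omega_{m-1}$.

We obtain a point $x\in\Omega_m$ at level $m$ by (S). Since $x$ is in the
convex hull of the hubs of level $m$, one of them, $y$, satisfies
$\langle y-x,x-x^0\rangle\ge0$. The step from $x$ to $x^d$ points directly away
from $y$. Hence
\[
\|x^d-x^0\|^2\le\|x-x^0\|^2+\|x^d-x\|^2\le\rho_{m-1}^2,
\]
and again $x^d\in\Omega_{m-1}$.

Start from $x^0$ at level $M$ and apply these rules recursively, building each
hub only once. The number of required points of $\Omega_{m-1}$ exceeds that for
$\Omega_m$ by at most $2J$. So there are $O(M^2J)$ operations and $O(MJ)$
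inputs at level $0$. Every chain of dependent operations has length at most
$2M$.

\emph{Step 3: approximation.} The inputs at level $0$ lie in $\Omega_0$, and we
approximate them by Lemma \ref{lem:top}. The hypotheses of both operations are
strict inequalities, and their outputs are continuous in their inputs. So
sufficiently good approximations prove the first claim.

For the size bound let $\Lambda\ge1$, and measure errors at level $m$ after
dividing by $\lambda^m$. Both operations are rational maps, homogeneous of
degree one. After rescaling, in (W) the inequalities \eqref{eq:war} hold with
margin at least $b(1-\lambda)$, and the denominator $B_iA_j-A_iB_j$ is at least
$b^2(1-\lambda)$. In (S) we have $\zeta-1\ge1-\lambda$, and
$\xi-1\ge\rho/(8kM)$ because $\|y-x\|\ge\rho/(4M)$. All these margins are at
least a constant times $1/M$. So there is a constant $C$ such that input errors
at most $\tau\le M^{-C}$ preserve the hypotheses and give an output error at
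most $M^C\tau$.

An accuracy of $\eta M^{-2CM}$ at level $0$ therefore suffices. By Lemma
\ref{lem:top}, each input needs $O(M^3\log^3M)$ nodes. The whole arena has
$O(M^4J\log^3M)=O(\Lambda^9\log^3\Lambda)$ nodes.
\end{proof}

\subsection{The Payoffs of Stationary Equilibria}

\begin{theorem}\label{thm:main}
Let $k\ge3$ and $0<\varepsilon<1-1/k$. For every feasible vector $w$ and every
$\delta>0$ there are a graph $G$, a winning state $s_0$ and $\gamma_0<1$ such
that, for every $\gamma\in(\gamma_0,1)$, every stationary equilibrium of SCAR
on $G$ satisfies
\[
\|u(s_0)-w\|<\delta .
\]
\end{theorem}

\begin{proof}
The vectors $\exp(-\Lambda)x^0$ of Lemma \ref{lem:descent} are dense in $P$. So
some arena realizes a vector within $\delta/2$ of $w$. Apply Lemma
\ref{lem:sim}(1).
\end{proof}

\begin{theorem}\label{thm:rate}
Let $k\ge3$ and $0<\varepsilon<1-1/k$. For every sufficiently large $n$ there
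are a graph with at most $n$ vertices, a winning state $s_0$ and $\gamma_0<1$
such that, for every $\gamma\in(\gamma_0,1)$, every stationary equilibrium
started at $s_0$ satisfies
\[
|u(s_0)|\le\exp(-n^{1/10}),\qquad
\mathbb{E}T_C\ge\frac{n^{1/10}}{\log(1/\gamma)} .
\]
\end{theorem}

\begin{proof}
In Lemma \ref{lem:descent} take $x^0=(1/k,\dots,1/k)$, $\eta=1/k$ and
$\Lambda=n^{1/10}+1$. The arena has $o(n)$ nodes and realizes a vector of total
at most $2\exp(-\Lambda)<\exp(-n^{1/10})$. Lemma \ref{lem:sim}(1) gives the
first inequality. The second follows from Jensen's inequality
$\gamma^{\mathbb{E}T_C}\le\mathbb{E}\gamma^{T_C}$.
\end{proof}

Using part 2 of Lemma \ref{lem:sim} in the proof of Theorem \ref{thm:main}
gives graphs on which cooperating cops win from every state.

\begin{corollary}\label{cor:cop}
Let $k\ge3$ and $0<\varepsilon<1-1/k$. For every feasible $w$ and every
$\delta>0$ there are $T_0<\infty$ and $\gamma_0<1$ with the following property.
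For each $\gamma\in(\gamma_0,1)$ there are a graph $G$, depending on $\gamma$,
and a state $s_0$ such that $c(G)\le k$, $T(s_0)\le T_0$, and every stationary
equilibrium satisfies $\|u(s_0)-w\|<\delta$.
\end{corollary}

\section{Conclusion}\label{sec:end}

When all shares are positive and the initial state is winning, subgame
perfection removes the non-capturing equilibria found in \cite{KK}. It does not
remove the tragedy of the commons. Three patient cops can lose almost the whole
reward in every stationary equilibrium, although by Theorem \ref{thm:spe} the
same game has a history-dependent equilibrium that loses almost nothing. Two
cops cannot lose more than the fraction $1-2\varepsilon$ in the limit. We leave
three questions open.

\begin{enumerate}
\item \emph{Cop number.} Does Theorem \ref{thm:main} hold for $w=0$ on graphs
with $c(G)\le k$ that do not depend on $\gamma$? Our embedding needs a severe
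penalty for a cop who leaves his post.

\item \emph{The exponent.} Theorems \ref{thm:lower} and \ref{thm:rate} place
the worst limiting value of $\log(1/|u(s_0)|)$ between $n^{1/10}$ and
$O(n^{N/2})$. What is its true order?

\item \emph{Memory.} Can efficiency in the limit always be restored by an SPE
whose memory is bounded independently of $\gamma$?
\end{enumerate}

\end{document}
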